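# A SHORT PROOF OF THE CONVERGENCE OF THE QUANTILE PROCESS IN WEIGHTED SUPREMUM METRICS

Claude

*Autonomous unpublished manuscript*

Shorack proved that the quantile process, cut off at $1/n$ and $1-1/n$, converges in weighted supremum metrics when the quantile function has a continuous nonzero derivative suitably dominated by a reproducing function. We give a short proof. It starts from the unweighted convergence of the uniform quantile process and needs only one estimate, a second moment bound for the logarithms of uniform order statistics. The case of a u-shaped dominating function is recovered in full. The case of an increasing one is false as printed, for lack of a condition at $0$; we give a counterexample and prove the corrected statement.

*Key words and phrases.* Quantile process, weighted supremum metric, Rényi representation.

**1. Introduction.** Write $\xi_{n1}<\cdots<\xi_{nn}$ for the order statistics of $n\ge2$ independent Uniform $(0,1)$ rv's, and $I$ for the identity function. Put $\Gamma_n^{-1}(t)=\xi_{nk}$ for $(k-1)/n<t\le k/n$, and $V_n=n^{1/2}(\Gamma_n^{-1}-I)$. As in Shorack (1972b), the samples share a probability space with a Brownian bridge $V$ having continuous paths. All we assume about this construction is

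$$\sup_{0<t<1}|V_n(t)-V(t)|\to_p0. \tag{1}$$

For $g$ continuously differentiable on $(0,1)$, set

$$Q_n=n^{1/2}[g(\Gamma_n^{-1})-g],\qquad Q=g'V.$$

When $g=F^{-1}$, the process $Q_n$ is distributed as the quantile process of a sample from $F$. Let $Q_n^*$ equal $Q_n$ on $[1/n,1-1/n]$ and $0$ elsewhere, and let $\rho_\phi(f,h)=\sup_{0<t<1}|f(t)-h(t)|/\phi(t)$.

Our aim is Theorem 1 of Shorack (1972b), which gives conditions for $\rho_{q|g'|}(Q_n^*,Q)\to_p0$. It appears below as Theorem 2, with the correction just mentioned, and is read off from Theorem 1. Sections 2 and 3 contain the whole proof. Section 4 gives two variations.

The original proof draws three facts from the appendix of Shorack (1972a), which builds on Pyke and Shorack (1968). They are weighted convergence of $V_n$, a weighted bound for $V$, and linear bounds for $\Gamma_n^{-1}$. Sharper forms of the first two are due to O'Reilly (1974) and, through strong approximation, to Csörgő, Csörgő, Horváth and Mason (1986); see also Shorack and Wellner (1986). We assume none of the three. On a logarithmic scale the single bound of Lemma 1 replaces them all: its value at $1/n$ gives the linear bounds, and its integral handles the weight.

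The tools are classical. The representation in Lemma 1 is Rényi's (1953), and Chernoff, Gastwirth and Johns (1967) applied it to functions of order statistics. The closest relatives of the lemma known to us are the ratio inequalities of Wellner (1978). Fresen (2011) also mentions Doob's inequality as a way to bound uniform order statistics. Inserting a monotone weight into a maximal inequality, as we do in (7), is an idea of Hájek and Rényi (1955) and Birnbaum and Marshall (1961). See Bickel (1967) for Proposition 1. What we add is the way these are combined.

Shorack takes his definitions from the appendix cited above, whose text we have not consulted. We state them in their customary form, without requiring continuity or strict monotonicity.

The class $\mathscr Q$ consists of the positive measurable functions $w$ on $(0,1)$ that are bounded away from $0$ on compact subintervals, nondecreasing near $0$, nonincreasing near $1$, and satisfy $\int_0^1w^{-2}\,dI<\infty$.

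A positive function $R$ on $(0,1)$ is *u-shaped* if it is nonincreasing on $(0,\frac12]$ and nondecreasing on $[\frac12,1)$. It is then *reproducing* if for each $0<\beta<1$ there is a constant $K_\beta$ with

$$R(\beta t)\le K_\beta R(t)\quad\text{and}\quad R(1-\beta t)\le K_\beta R(1-t)\qquad\text{for }0<t\le\tfrac12. \tag{2}$$

A positive nondecreasing $R$ is a *reproducing increasing* function if the second inequality holds for all $0<t<1$. By monotonicity, it is enough in either case to ask this for small $\beta$.

**2. The quantiles on a logarithmic scale.** Define $L_n(t)=\log[\Gamma_n^{-1}(t)/t]$ for $1/n\le t<1$ and $L_n(t)=0$ for $t<1/n$. Let

$$M_n(u)=\sup_{u\le t<1}|L_n(t)|.$$

LEMMA 1. *For $0<u<1$ we have $E\,M_n(u)^2\le18/(nu)$. The same holds if $\Gamma_n^{-1}$ is replaced by its right continuous version.*

PROOF. We may assume $u\ge1/n$, since $M_n$ is constant on $(0,1/n]$. Rényi's representation states that

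$$-\log\xi_{nk}=\sum_{j=k}^nY_j/j\qquad\text{for }1\le k\le n,$$

with $Y_1,\dots,Y_n$ independent standard exponential rv's. (The order statistics have density $n!$, and this triangular change of variables has absolute Jacobian $\prod_k(\xi_{nk}/k)=\exp(-\sum_jY_j)/n!$.) Put $T_k=\sum_{j=k}^n(Y_j-1)/j$.

For either version, $\Gamma_n^{-1}(t)=\xi_{nk}$ with $nt\le k\le nt+1$. Thus for $t\ge1/n$

$$-L_n(t)=T_k+\Big[\sum_{j=k}^n\frac1j-\log\frac nk\Big]-\log\frac k{nt}.$$

Both the bracket and the last logarithm lie in $[0,1/(nt)]$. With $m=\lceil nu\rceil$ it follows that

$$M_n(u)\le\max_{m\le k\le n}|T_k|+1/(nu). \tag{3}$$

Now $T_n,T_{n-1},\dots,T_m$ are successive partial sums of independent centered rv's. Doob's inequality gives

$$E\max_{m\le k\le n}T_k^2\le4ET_m^2\le4\sum_{j\ge m}j^{-2}\le8/m.$$

Hence $E\,M_n(u)^2\le16/(nu)+2/(nu)^2\le18/(nu)$. □

PROPOSITION 1. *If $g$ is continuously differentiable on $(0,1)$, then $\sup_{a\le t\le1-a}|Q_n^*(t)-Q(t)|\to_p0$ for each $0<a<\frac12$.*

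PROOF. Let $n\ge1/a$. By the mean value theorem $Q_n^*(t)=g'(s)V_n(t)$, where $|s-t|\le n^{-1/2}\sup|V_n|\to_p0$. Now use (1) and the uniform continuity of $g'$ on $[a/2,1-a/2]$. □

**3. The main theorem.**

CONDITION A. $g$ is continuously differentiable on $(0,1)$, and $R$ is a positive function bounded away from $0$ on compact subintervals. For each $0<\beta<1$ there is a constant $K_\beta$ such that, for all sufficiently small $t>0$,

$$|g'(s)|\le K_\beta R(t)\quad\text{and}\quad|g'(1-s)|\le K_\beta R(1-t)\qquad\text{whenever }\beta t\le s\le t/\beta. \tag{4}$$

THEOREM 1 (*Weighted convergence of the quantile process*). *Under Condition A, $\rho_{wR}(Q_n^*,Q)\to_p0$ for every $w$ in $\mathscr Q$.*

PROOF. Write $\|f\|_J=\sup_J|f|/(wR)$, and fix $0<\varepsilon<1$. We first show that for all sufficiently small $\delta$

$$P(\|Q_n^*\|_{(0,\delta]}>\varepsilon)\le2\varepsilon\qquad\text{for every }n. \tag{5}$$

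Put $b=(18/\varepsilon)^{1/2}$ and $\beta=e^{-b}$. By Lemma 1 the event $S_n=\{M_n(1/n)\le b\}$ has probability at least $1-\varepsilon$. Take $\delta\le\beta/2$ so small that (4) holds and $w$ is nondecreasing for $t\le\delta$.

For $1/n\le t\le\delta$, the mean value theorem applied to $x\mapsto g(e^x)$ gives $Q_n(t)=n^{1/2}L_n(t)\,s\,g'(s)$ with $s$ between $t$ and $\Gamma_n^{-1}(t)$. On $S_n$ we have $\beta t\le s\le t/\beta$. So with $C=K_\beta/\beta$,

$$|Q_n^*(t)|\le C\,n^{1/2}\,t\,M_n(t)R(t)\qquad\text{on }S_n,\text{ for }0<t\le\delta. \tag{6}$$

The function $M_n/w$ is nonincreasing on $(0,\delta]$, and $t^2=\int_0^t2u\,du$. Therefore

$$\sup_{0<t\le\delta}\frac{n\,t^2M_n(t)^2}{w(t)^2}\le\int_0^\delta\frac{2nu\,M_n(u)^2}{w(u)^2}\,du. \tag{7}$$

By Lemma 1 the right side has mean at most $36\int_0^\delta w^{-2}\,dI$. Markov's inequality now bounds the probability in (5) by

$$\varepsilon+36\,C^2\varepsilon^{-2}\int_0^\delta w^{-2}\,dI.$$

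Since $C$ does not depend on $\delta$, this proves (5).

The reflection $t\mapsto1-t$ preserves the hypotheses on $g$, $R$ and $w$. It turns $\Gamma_n^{-1}$ into the right continuous quantile function of the reflected uniform sample, to which Lemma 1 also applies. So we can fix $\delta$ such that $J=(0,\delta]\cup[1-\delta,1)$ satisfies

$$P(\|Q_n^*\|_J>\varepsilon)\le4\varepsilon\qquad\text{for every }n.$$

This bound passes to the limit process. Proposition 1 gives $\|Q_n^*-Q\|_{[a,1-a]}\to_p0$, so that $P(\|Q\|_{J\cap[a,1-a]}>2\varepsilon)\le4\varepsilon$ for each $0<a<\delta$. Letting $a\downarrow0$ yields $P(\|Q\|_J>2\varepsilon)\le4\varepsilon$. Using these two bounds on $J$, and Proposition 1 on $[\delta,1-\delta]$, we obtain

$$\limsup_{n\to\infty}P(\rho_{wR}(Q_n^*,Q)>3\varepsilon)\le8\varepsilon.\qquad□$$

CONDITION B. $g'$ is continuous and nonzero on $(0,1)$, and $|g'|\le R$ for a reproducing u-shaped or reproducing increasing function $R$. The functions $q$ and $\zeta$ are positive, $\zeta$ is bounded, and $q\zeta\ge w$ for some $w$ in $\mathscr Q$.

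(For instance, $q=[I(1-I)]^{1/2-\gamma}$ and $\zeta=[I(1-I)]^{\gamma/2}$ will do for $0<\gamma\le\frac12$.)

THEOREM 2 (*Shorack's theorem*). *Assume Condition B.*

(i) *If $\zeta R/|g'|$ stays bounded as $t\to0$ and as $t\to1$, then $\rho_{q|g'|}(Q_n^*,Q)\to_p0$.*

(ii) *If it stays bounded as $t\to1$, then $\sup_{a\le t<1}|Q_n^*-Q|/(q|g'|)\to_p0$ for each $0<a<1$.*

PROOF. We check (4) for $t\le\beta/2$, where $\beta t\le s\le\frac12$. For u-shaped $R$ we have $|g'(s)|\le R(\beta t)$ and $|g'(1-s)|\le R(1-\beta t)$, and (2) applies. For increasing $R$ the second bound is unchanged, while $|g'(s)|\le R(\frac12)\le R(1-\frac12(1-t))\le K_{1/2}R(t)$. Thus Theorem 1 applies.

The ratio $\zeta R/|g'|$ is bounded on compact subintervals. Hence $wR\le q\zeta R\le\text{const}\cdot q|g'|$, on $(0,1)$ in case (i) and on $[a,1)$ in case (ii). □

REMARK 1. For u-shaped $R$, Shorack's Condition 0 requires $\zeta R/g'\to0$ at both ends, so (i) contains his theorem. For increasing $R$ it requires this only at $1$. Part (i) still applies if the ratio is bounded near $0$. That is automatic when $|g'|$ is bounded away from $0$ there, as in his exponential example. With no condition at $0$ we have (ii), and the next example shows that (ii) cannot be extended to $a=0$.

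EXAMPLE 1. Take $g'(t)=e^{-1/t}/(1-t)$ and $R=(1-I)^{-1}$, with $q=[I(1-I)]^{1/4}$ and $\zeta=[I(1-I)]^{1/8}$. Condition B holds, and $\zeta R/g'\to0$ as $t\to1$. The event $\xi_{n1}>3/n$ has probability tending to $e^{-3}$, and on it

$$Q_n(1/n)\ge n^{1/2}\int_{2/n}^{3/n}e^{-1/s}\,ds\ge n^{-1/2}e^{-n/2}.$$

But $(qg')(1/n)\le2e^{-n}$, while $(Q/qg')(1/n)=V(1/n)/q(1/n)\to_p0$. So $\rho_{q|g'|}(Q_n^*,Q)$ does not tend to $0$ in probability.

**4. Two variations.** Neither result of this section is needed above. The first dispenses with $R$ and $\zeta$.

COROLLARY 1. *Let $g'$ be continuous and nonzero on $(0,1)$. Suppose that for each $0<\beta<1$ the ratios $g'(s)/g'(t)$ and $g'(1-s)/g'(1-t)$ stay bounded as $t\to0$, uniformly in $\beta t\le s\le t/\beta$. Then $\rho_{q|g'|}(Q_n^*,Q)\to_p0$ for every $q$ in $\mathscr Q$.*

PROOF. Take $R=|g'|$ in Theorem 1. □

This contains Corollary 1 of Shorack (1972b), when the final "$t\le\delta$" in his Condition 1 is read as "$1-t\le\delta$". It also covers twice differentiable $g$ with $I(1-I)|g''/g'|$ bounded, the condition of Csörgő and Révész (1978); integrate $(\log|g'|)'$ from $t$ to $s$.

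An exponential moment in place of the second moment gives the weights of O'Reilly (1974).

COROLLARY 2. *Theorem 1 remains true if the requirement $\int_0^1w^{-2}\,dI<\infty$ in the definition of $\mathscr Q$ is replaced by*

$$\int_0^1\exp\Big\{-\frac{c\,w(t)^2}{t(1-t)}\Big\}\frac{dt}{t(1-t)}<\infty\qquad\text{for all }c>0. \tag{8}$$

PROOF. Only (5) needs a new argument. Keep $b\ge1$, $S_n$ and $C$ as before. We claim that

$$P(S_n\cap\{M_n(u)>x\})\le3\exp\{-nux^2/(8b)\}\qquad\text{for }x>0,\ 0<u<1. \tag{9}$$

The event is empty if $x>b$, and again we may assume $u\ge1/n$. For $|\theta|\le\frac12$ we have $Ee^{\theta(Y_j-1)}=e^{-\theta}/(1-\theta)\le e^{\theta^2}$. Hence $Ee^{\pm\lambda T_m}\le e^{2\lambda^2/m}$ for $0<\lambda\le m/2$. By (3) and Doob's inequality for the submartingales $e^{\pm\lambda T_k}$, $k=n,\dots,m$,

$$P(M_n(u)>x)\le2\exp\{-\lambda x+\lambda/(nu)+2\lambda^2/(nu)\}.$$

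For $x\le b$ the choice $\lambda=nux/(4b)$ gives (9).

Now suppose that $S_n$ occurs and that $|Q_n^*(t)|>\varepsilon w(t)R(t)$ for some $t\le\delta$. By (6) and monotonicity, $M_n(u)>\varepsilon w(u)/(2Cn^{1/2}u)$ throughout $[t/2,t]$, a set of measure $\log2$ under $du/u$. So Markov's inequality, Fubini's theorem and (9) give

$$P(\|Q_n^*\|_{(0,\delta]}>\varepsilon)\le\varepsilon+\frac3{\log2}\int_0^\delta\exp\Big\{-\frac{\varepsilon^2w(u)^2}{32\,bC^2u}\Big\}\frac{du}u.$$

By (8) the integral tends to $0$ with $\delta$. □
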